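# Equivalence and Separation Between Policy Learning and Soft $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In entropy-regularized reinforcement learning, a $Q$-function amounts to a policy together with a state-value function. The gradient of soft $Q$-learning splits accordingly into a policy gradient and a value-fitting term, which suggests that the value part does little work. We measure its worth in episodes of online interaction. We compare a learner given $N$ candidate $Q$-functions, one of them optimal, with a learner given only their Boltzmann policies.

With deterministic transitions and a random start state, the value part can be worth an exponential factor. We give problems of horizon $H$ where regression on the $Q$-functions needs $O(H^4)$ episodes, while every adaptive algorithm using the policies needs $2^{\Omega(H)}$. A second rollout from each start state removes the gap. In MDPs of rank $d$ with $K$ actions, on the other hand, the two learners have the same minimax sample complexity at accuracy $\epsilon$ and temperature $\tau$. Up to logarithms and a polynomial in $H$, it equals $dK\log N/(\epsilon\max\{\epsilon,\tau\})$, with no resets and no Bellman completeness. The same argument gives the optimal, linear dependence on Bellman rank in unregularized problems.

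## 1 Introduction

Schulman, Chen and Abbeel (2017) asked why $Q$-learning succeeds when its value estimates are poor. Their partial answer was an identity: the expected update of soft $Q$-learning is an actor-critic update, in which the state values serve as the critic. An identity between updates leaves open whether the state values are needed at all. The question also arises in language model training, where the critic is often replaced by several rollouts from one prompt.

We study the question for all algorithms at once, in two standard settings. The answers are opposite.

**Deterministic transitions with a random start state (Theorem 1).** Under a coverage condition, polynomially many episodes suffice given either a model of the values or two rollouts per start state. With neither, exponentially many can be necessary, however the learner explores and whatever baseline it fits to its data.

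**Low-rank transitions (Theorem 2).** An algorithm that sees only policies matches a lower bound for algorithms that see the $Q$-functions. The bounds agree in the rank, the number of actions, the class size, the accuracy and the temperature. To our knowledge the rate is new even for $Q$-functions: earlier bounds under realizability alone were quadratic in the rank and in $1/\epsilon$.

Section 2 shows the main ideas in a one-step problem, and Section 3 collects known facts. Section 4 proves the separation and Section 5 proves the equivalence. All results concern sample complexity; our algorithms enumerate the class.

## 2 Bandit Setting

Suppose the agent sees a random state $s$, picks one of $K$ actions, and receives a reward $r$. Fix a reference policy $\bar\pi$. For a policy $f$, write $A_f=\tau\log(f/\bar\pi)$ and $Y_f=r-A_f(s,a)$. The optimal regularized policy satisfies $A_*(s,a)=\mathbb E[r\mid s,a]-V_*(s)$, so
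$$Y_f=V_*(s)+(A_*-A_f)(s,a)+\text{noise}.$$
To check whether $f$ is optimal, we must remove the unknown term $V_*(s)$. There are three ways to do so:

1. Subtract a model of $V_*(s)$, as $Q$-learning does.
2. Subtract a second sample of $Y_f$ drawn at the same state.
3. Multiply by a function of the action with mean zero, as policy gradient methods do.

Over many steps with deterministic transitions, the first two methods reveal the squared error of $f$. The third reveals only correlations between the error and quantities the learner can compute. Section 4 arranges for all such correlations to cancel.

The third method is nevertheless efficient when it applies. Let $J$ be the regularized return, and let $g$ be a policy with $J(f)\le J(g)$. Put $D=\tau\,\mathbb E_s\mathrm{KL}(g\|f)$. Under uniform actions, the statistic $K(f-g)(a\mid s)Y_f$ has mean $J(f)-J(g)-D\le-D$. For bounded $Y_f$, its second moment is $O(KD/\tau)$. So $O(K/(\tau D))$ samples refute $f$. Section 5 extends this calculation to MDPs.

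## 3 Entropy-Regularized Reinforcement Learning

### 3.1 Returns and Optimal Policies

We consider episodic MDPs with horizon $H$, $K$ actions, and a finite layered state space of arbitrary size. Given the state and action, the reward is drawn independently of everything else, with mean $\bar r(s,a)$. Fix $\tau>0$ and a reference policy $\bar\pi$ with full support. For a Markov policy $f$, define
$$A_f=\tau\log\frac f{\bar\pi},\qquad R=\sum_{h=1}^Hr_h,\qquad Y_f=R-\sum_{h=1}^HA_f(s_h,a_h),\qquad J(f)=\mathbb E^fY_f .$$
The optimal policy $\pi_*$ is given by the soft Bellman equations (Ziebart, 2010):
$$Q_*(s,a)=\bar r(s,a)+\mathbb E[V_*(s')\mid s,a],\qquad V_*(s)=\tau\log\mathbb E_{a\sim\bar\pi}e^{Q_*(s,a)/\tau},\qquad A_*=Q_*-V_* .$$
Applied to any function $Q$, the last two formulas define its value function $V_Q$ and its Boltzmann policy.

By telescoping, whatever policy acts after step $h$,
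$$\mathbb E\Big[\sum_{t\ge h}\big(r_t-A_*(s_t,a_t)\big)\,\Big|\,s_h,a_h\Big]=V_*(s_h).\tag{1}$$
Let $P_g$ be the law of an episode under $g$. Define $D(g,f)=\mathbb E^g[Y_f-Y_g]=\tau\,\mathrm{KL}(P_g\|P_f)$. By (1), the regret of $g$ is
$$J(\pi_*)-J(g)=D(g,\pi_*).\tag{2}$$
A policy is $\epsilon$-optimal if its regret is at most $\epsilon$.

### 3.2 Two Kinds of Learner

A **$Q$-learner** is given a class of at most $N$ functions that contains $Q_*$. A **policy learner** is given a class $\Pi$ of at most $N$ policies that contains $\pi_*$. A $Q$-learner can form the class $\Pi$ of its Boltzmann policies, so it can imitate any policy learner.

Unless stated otherwise, each episode begins at a freshly drawn start state. The learner observes states and rewards, may choose actions by any adaptive rule, and finally outputs a Markov policy.

Let $B\ge\tau$ be a known number such that $|R|$, $|\sum_hA_f(s_h,a_h)|$ and $|V_Q(s_1)|$ are at most $B/2$, for every candidate and every possible trajectory. If returns from every state lie in $[0,1]$, then $|A_*|\le1$. For $\tau\le1$ we can then take $B=2H$, after discarding candidates that are out of range.

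### 3.3 Statistical Tools

We use three standard facts.

- **Least squares.** Suppose the responses and $N$ predictors are bounded by $B$, and one predictor is the conditional mean. With probability $1-\delta$, the least-squares fit to $n$ samples has mean squared distance $O(B^2\log(N/\delta)/n)$ from the conditional mean.
- **Median of means.** Take $\ell$ batches of $n$ samples with second moment at most $\sigma^2$. The median of the batch means is within $2\sigma/\sqrt n$ of the mean, except with probability $e^{-\ell/8}$.
- **Hellinger distance.** The metric defined by $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ satisfies $\mathrm{Hel}^2(P,P')\le\min\{2,\mathrm{KL}(P\|P')\}$.

## 4 A Value Function Is Worth a Second Rollout

**Theorem 1.** *Suppose the transitions are deterministic and the start state is random. Suppose also that each state-action pair is at most $C$ times as likely under any $f\in\Pi$ as under $\bar\pi$.*

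*(a) A $Q$-learner can find an $\epsilon$-optimal policy with probability $1-\delta$, using $O(CHB^2\log(N/\delta)/\epsilon^2)$ episodes.*

*(b) The same holds for a policy learner that may run two episodes from each start state.*

*(c) Let $k\ge25$, $H=2k+1$, $N=\lfloor(4/3)^k\rfloor$ and $0<\tau\le1/(256k^2)$. There are a class $\Pi$ of $N$ policies and a family of such MDPs, with $K=2$, $C=32$, $B=2H$ and rewards $\pm1$, having two properties.*

- *In each MDP, $\Pi$ consists of the Boltzmann policies of $N$ functions that include $Q_*$.*
- *Every policy learner using at most $N/100$ episodes fails to output a $10^{-4}$-optimal policy with probability more than $1/3$, in some MDP of the family.*

On this family, the learners in (a) and (b) need $O(H^4)$ episodes.

### 4.1 Regression with Values or with Two Rollouts

Collect episodes with $\bar\pi$, and let $\Xi_f=\sum_h(A_*-A_f)(s_h,a_h)$. With deterministic transitions, the mean of $R$ given the states and actions is $V_*(s_1)+\sum_hA_*(s_h,a_h)$.

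For (a), regress $R$ on the predictors $V_Q(s_1)+\sum_hA_f$, where $f$ is the Boltzmann policy of $Q$. The error of such a predictor is $\Xi_f$ plus a function of $s_1$.

For (b), regress the difference of the two returns on the difference of the two sums $\sum_hA_f$. The error is the difference of two copies of $\Xi_f$ that are independent given $s_1$.

In both cases the mean squared error is at least $v_f=\mathbb E^{\bar\pi}\mathrm{Var}(\Xi_f\mid s_1)$. So the fitted policy has $v_f=O(B^2\log(N/\delta)/n)$.

Let $\psi$ be the ordinary advantage function of $\bar\pi$ for the reward $A_*-A_f$. Since transitions are deterministic, every trajectory satisfies
$$\Xi_f=\mathbb E^{\bar\pi}[\Xi_f\mid s_1]+\sum_h\psi(s_h,a_h).$$
Under $\bar\pi$ the summands are martingale differences, so $v_f=\sum_h\mathbb E^{\bar\pi}\psi(s_h,a_h)^2$. Coverage and Cauchy–Schwarz give $|\mathbb E^\pi\sum_h\psi|\le\sqrt{CHv_f}$ for every $\pi\in\Pi$. Using (2) and $\mathbb E^{\pi_*}\Xi_f=D(\pi_*,f)\ge0$,
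$$J(\pi_*)-J(f)=-\mathbb E^f\Xi_f\le\mathbb E^{\pi_*}\Xi_f-\mathbb E^f\Xi_f\le2\sqrt{CHv_f}.$$
This proves (a) and (b). The rest of the section proves (c).

### 4.2 A Small Stochastic MDP

We start with an MDP that has four states per layer. Its actions, which we call inputs, are $\sigma=+1$ (*good*) and $\sigma=-1$ (*bad*). The reference policy is uniform. Rewards are $\pm1$, with mean zero unless stated otherwise. Let $\beta=1/16$; the constant $\alpha$ is fixed below.

- **Steps $1,\dots,k$.** The state is $(b,y)\in\{0,1\}\times\{\pm1\}$, initially $(0,+1)$. At step $t$, with probability $1/t$, the bit $b$ is overwritten by $\mathbf 1\{\sigma=+1\}$. A bad input replaces $y$ by an independent fair sign. A good input leaves $y$ alone.
- **Step $k+1$.** The input is ignored. States $(0,y)$ move to *idle*, and $(1,+1)$ moves to *bonus*. State $(1,-1)$ moves to *penalty* or *lock*, with probability $1/2$ each.
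- **Steps $k+2,\dots,H$.** Idle is absorbing. Bonus has mean reward $\alpha$, penalty has mean reward $-2\alpha$, and both move to idle. Lock stays in lock after a good input and moves to idle after a bad one. A good input in lock at step $H$ has mean reward $\beta$.

The soft value of the first lock state is
$$v=\tau\log\big(1+2^{-k}(e^{\beta/\tau}-1)\big)\in[\beta-k\tau\log2,\ \beta].$$
Set $\alpha=v/4$, so that $\alpha\ge1/128$.

**The optimal policy.** At step $k+1$, state $(1,+1)$ has value $\alpha$, and state $(1,-1)$ has value $(-2\alpha+v)/2=\alpha$. Thus $V_*(b,y)=\alpha b$ at that step. Backward induction gives, at each step $t\le k$,
$$Q_*((b,y),\sigma)=\frac{\alpha(t-1)}k\,b+\frac\alpha k\,\mathbf 1\{\sigma=+1\}+c_t$$
for constants $c_t$. So the optimal policy is the same in all four states. It chooses the bad input with probability at most $e^{-\alpha/(k\tau)}\le e^{-2k}$.

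After step $k$, the optimal policy is uniform outside lock. Hence it depends on the state $z$ only through the step and the bit $o=\mathbf 1\{z=\text{lock}\}$. All optimal values lie in $[-\beta,\beta]$.

**Coverage.** After $t$ uniform inputs, with $1\le t\le k$, state $(1,-1)$ has probability $\frac12(\frac12-2^{-t})$. The other three states each have probability at least $1/4$. For $t=1$, no policy reaches $(1,-1)$.

It follows that under uniform inputs, every reachable state other than lock has probability at least $1/16$. At each step from $k+2$ on, lock has probability at least $2^{-k}/16$. The optimal policy reaches lock only after a bad input in the first $k$ steps, which has probability at most $ke^{-2k}\le2^{-k}$. So its state probabilities are at most $16$ times those of the uniform policy.

**Cancellation.** Fix an input sequence with a bad input among the first $k$ steps and another among the last $k$. Then $y$ ends up fair and independent of $b$, so bonus is exactly twice as likely as penalty. Both states produce $o=0$ from then on, and their mean rewards cancel. The reward $\beta$ is not reached. We conclude:

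> $(\ast)$ For such an input sequence, the rewards are independent fair signs, independent of the sequence of bits $o$.

### 4.3 Making the Transitions Deterministic

Let's move the transition noise into the start state. For each step $h<H$, state $z$ and input $\sigma$, draw an independent successor $\Gamma_h(z,\sigma)$ from the transition law. The new state at step $h$ is $(z,\Gamma_{\ge h})$, and it moves to $(\Gamma_h(z,\sigma),\Gamma_{>h})$.

On its own this would change the optimal policy, which could now foresee the noise. We compensate through the rewards. Define
$$\iota_h(z,\sigma)=V_*(\Gamma_h(z,\sigma))-\mathbb E\,V_*(\Gamma_h(z,\sigma)),\qquad\iota_H=0 .$$
Let the new reward be $\pm1$ with mean
$$\bar r(z,\sigma)+\sum_{(z',\sigma')\ne(z,\sigma)}\iota_h(z',\sigma').\tag{3}$$
The sum has at most seven terms, so (3) is at most $15\beta<1$ in absolute value.

Let $I_h$ be the sum of $\iota_t(z',\sigma')$ over all $t\ge h$, $z'$ and $\sigma'$. The new optimal $Q$-function is $Q_*(z,\sigma)+I_h$. This follows by backward induction, because the value of the successor supplies the one term that (3) omits. Since $I_h$ does not depend on the input, **the optimal policy is unchanged**.

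Now consider an agent that cannot see the tables $\Gamma_h$. The entries in the sum in (3) are independent of its past and of the transition it takes, and they are never used again. Averaging over them leaves a $\pm1$ reward with mean $\bar r(z,\sigma)$. So **this agent's experience has exactly the law of the stochastic MDP**.

### 4.4 Many Copies

Run $N$ copies of the deterministic MDP side by side, with independent tables. Give copy $j$ independent fair signs $x_{j,1},\dots,x_{j,H}$. When the agent takes action $a\in\{\pm1\}$ at step $h$, copy $j$ receives the input $a\,x_{j,h}$. The latent state at step $h$ lists the states of all copies and the signs not yet used.

In the MDP $M_i$, the reward is that of copy $i$. Its optimal policy $\pi_i$ acts optimally for that copy. It depends only on the *public part* of the state, which consists of $h$ and $(x_{j,h},o_j)_{j\le N}$. Let $\Pi=\{\pi_1,\dots,\pi_N\}$. The $Q$-learner's class consists of the optimal $Q$-functions of $M_1,\dots,M_N$. Neither class depends on which copy pays.

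Under either $\pi_i$ or $\bar\pi$, the copies $j\ne i$ receive independent uniform inputs, independently of copy $i$. The unused tables and signs are independent of all current states $z_j$. So the ratio of the two state distributions equals the ratio for copy $i$, which is at most $16$. Including the action gives $C=32$. The quantities bounded in Section 3.2 are at most $H$, so $B=2H$.

Finally we hide the rest of the state. Add to the start state a uniform serial number from a very large finite set, and keep it fixed during the episode. For each step, draw a uniformly random permutation of the pairs (latent state, serial number). Present each state as its public part together with its image under this permutation, which we call its tag.

Every choice of permutations gives a deterministic MDP with the properties above and with the same class $\Pi$. The $Q$-functions are relabeled along with the states. These MDPs form our family.

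### 4.5 The Policy Learner Cannot Find the Paying Copy

Choose $i$ and the permutations uniformly. Run a learner for $T\le N/100$ episodes, and run its output $\hat\pi$ for one more.

With probability at least $0.99$ the serial numbers are distinct. In that case the tags at each step are a uniform sample without replacement, whatever the latent states are, so the learner could generate them itself. At a cost of $0.01$ in probability, we may therefore assume that it sees only public parts and rewards. By Section 4.3, we may then replace the copies by their stochastic versions.

Let $\mathbb P_i$ be the law of the transcript in $M_i$. Let $\mathbb P_0$ be its law when all rewards are independent fair signs. Let $E_i$ be the event that, in some episode, copy $i$ receives only good inputs during the first $k$ steps or during the last $k$ steps.

The probability of a transcript is a product of factors for the learner's choices, for the signs, and for each copy's outputs given its inputs. By $(\ast)$, $\mathbb P_i$ and $\mathbb P_0$ agree on every transcript outside $E_i$. Hence $\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le\mathbb P_0(E_i)$.

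Consider one block of $k$ steps. Let $n_t$ count the copies whose first $t$ inputs in the block are good. The next signs are fresh, so for any choice of action
$$\mathbb E[n_{t+1}\mid\text{past}]\le\tfrac12n_t+\tfrac12\sqrt{n_t}\le\tfrac34n_t+\tfrac14 .$$
Thus $\mathbb E\,n_k\le1+(3/4)^kN\le2$. Summing over blocks and episodes,
$$\frac1N\sum_i\mathrm{TV}(\mathbb P_i,\mathbb P_0)\le\frac{4(T+1)}N .$$

Under $\mathbb P_0$, the expected fraction of copies receiving a bad input at any given step is at least $\frac12-\frac1{2\sqrt N}$. Let $\phi$ be the expected fraction of the first $k$ steps at which $\hat\pi$ gives the paying copy a bad input. Since $N\ge1000$,
$$\mathbb E\phi\ge\frac12-\frac1{2\sqrt N}-\frac{4(T+1)}N-0.01\ge0.4 .$$
Fix an MDP in the family with $\mathbb E\phi\ge0.4$. In it, $\phi>1/20$ with probability more than $1/3$.

At each of the first $k$ steps, $\tau\,\mathrm{KL}(\hat\pi\|\pi_*)\ge\hat\pi(\text{bad})\,\alpha/k-\tau\log2$. So when $\phi>1/20$, (2) shows that the regret is at least
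$$\alpha\phi-k\tau\log2\ge\frac1{2560}-\frac1{256k}>10^{-4}.\qquad\blacksquare$$

## 5 Policies and $Q$-Functions Have the Same Sample Complexity in Low-Rank MDPs

Let $\nu_h^f$ be the distribution of $s_h$ under $f$. We say that the problem has *rank at most $d$* if, for every $h$, the vectors $\{\nu_h^f:f\in\Pi\}$ span a space of dimension at most $d$. This holds whenever each transition matrix has rank at most $d$. The learner knows $d$ but is given no features.

**Theorem 2.** *(a) Let $0<\epsilon\le B/2$. In every problem of rank at most $d$, a policy learner can find an $\epsilon$-optimal policy with probability $1-\delta$, using*
$$\tilde O\left(\frac{dKH^2B^2\log(N/\delta)}{\epsilon\max\{\epsilon,\tau\}}\right)$$
*episodes. Here $\tilde O$ hides powers of $\log(dKHB\log(2N)/(\epsilon\delta))$.*

*(b) Let $K$ be even, $d\ge5$, $H\ge1+\log_2d$, and $N\ge\max\{(dK)^5,N_0\}$, where $N_0$ is a universal constant. Let $\epsilon\le1/64$ and $0\le\tau\le1/(32\log(dK))$. Any $Q$-learner that finds an $\epsilon$-optimal policy with probability $2/3$, in all problems with rank at most $d$ and $B=2$, needs*
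$$\Omega\left(\frac{dK\log N}{\epsilon\max\{\epsilon,\tau\log(dK)\}}\right)$$
*episodes.*

### 5.1 A Policy Gradient Test

Fix a policy $g\in\Pi$, called the incumbent, and write $D_f=D(g,f)$. By (2), $D_f$ is the regret that $g$ would have if $f$ were optimal.

A *probe* $(u,h)$ follows $u\in\Pi$ before step $h$, acts uniformly at step $h$, and follows $g$ afterwards. One such episode gives, for every $f$, the statistic
$$Z_f=K\,(f-g)(a_h\mid s_h)\,Y_f .$$
This is a policy gradient estimator. Its mean $m_h(u,f)$ is the derivative of $\mathbb E Y_f$ as the policy at step $h$ moves from $g$ toward $f$. Define $\sigma^2(x)=4KB^2\min\{1,x/\tau\}$.

**Lemma 3.**

1. *Each matrix $m_h$ has rank at most $d$, and $m_h(u,\pi_*)=0$ for all $u$.*
2. $\sum_hm_h(f,f)=J(f)-J(g)-D_f$.
3. *Under the probe $(u,h)$, $\mathbb EZ_f^2\le\sigma^2(D_f+D_u)$.*
4. $\mathbb E^g(Y_f-Y_g)^2\le3BD_f$.

*Proof.* Let $G_f$ be the ordinary $Q$-function of $g$ for the reward $r-A_f$, and let
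$$e_f(s)=\sum_a(f-g)(a\mid s)\,G_f(s,a).$$
Since $\sum_a(f-g)(a\mid s)=0$, the part of $Y_f$ accrued before step $h$ does not affect the mean of $Z_f$. Hence $m_h(u,f)=\langle\nu_h^u,e_f\rangle$, which gives the rank bound. By (1), $G_{\pi_*}(s,a)=V_*(s)$, so $e_{\pi_*}=0$.

By the performance difference lemma (Kakade and Langford, 2002), $\sum_h\langle\nu_h^f,e_f\rangle=\mathbb E^fY_f-\mathbb E^gY_f$. This is part 2.

For part 3, let $\varphi(s)=\sum_a(f-g)(a\mid s)^2$. Then $\mathbb EZ_f^2\le KB^2\langle\nu_h^u,\varphi\rangle$. Pinsker's inequality gives $\varphi(s)\le\min\{2,\mathrm{KL}(g\|f)(s)\}$. Using $p\le2q+2(\sqrt p-\sqrt q)^2$,
$$\langle\nu_h^u,\varphi\rangle\le2\langle\nu_h^g,\varphi\rangle+4\,\mathrm{Hel}^2(\nu_h^g,\nu_h^u)\le(2D_f+4D_u)/\tau .$$
Together with $\varphi\le2$, this proves part 3.

For part 4, let $x=(Y_f-Y_g)/\tau=\log(dP_g/dP_f)$. Then $x\le B/\tau$ and $\mathbb E^g[x-1+e^{-x}]=D_f/\tau$. The elementary inequality $x^2\le(2+x_+)(x-1+e^{-x})$ gives $\tau^2\,\mathbb E^gx^2\le(2\tau+B)D_f$. $\blacksquare$

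### 5.2 The Algorithm

We will find a $10\epsilon$-optimal policy, which suffices after rescaling $\epsilon$. Let $L=\lceil\log_2(B/\epsilon)\rceil$, and let $M$ be the smallest power of two with
$$M\ge\frac{2^{15}L\,dKH^2B^2}{\epsilon\max\{\epsilon,\tau\}} .$$
Set $T_0=\lceil16\log(2N/\delta)\rceil$ and $\ell=\lceil8\log(20MT_0/\delta)\rceil$. Every estimate below is a median of $\ell$ batch means. We call it *accurate* if it obeys the bound in Section 3.3, which fails with probability at most $\delta/(20MT_0)$.

Initially every policy in $\Pi$ survives. Repeat the following round $T_0$ times, or until none survives.

1. Draw the incumbent $g$ uniformly from the survivors.
2. Run $g$ with batch size $\lceil12B/\epsilon\rceil$ to get an estimate $\hat D_f$ of every $D_f$. Put $U_f=\max\{\epsilon,2\hat D_f+\epsilon\}$. **Retire** $f$ if $U_f\le5\epsilon$.
3. For each $i=0,\dots,\log_2M$, draw $M/2^i$ independent probes $(u,h)$, with $u$ uniform among the survivors and $h$ uniform. Run each probe with batch size $2^i$ to estimate every $m_h(u,f)$. **Reject** $f$ if such an estimate exceeds $2\sigma(U_f+U_u)/2^{i/2}$ in absolute value.
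4. Remove the retired and rejected policies.

At the end, choose among the incumbents as in Section 5.4.

### 5.3 Some Incumbent Is Nearly Optimal

By Lemma 3(4), an accurate estimate satisfies $|\hat D_f-D_f|\le\sqrt{\epsilon D_f}\le(D_f+\epsilon)/2$. Therefore
$$D_f\le U_f\le3D_f+2\epsilon.\tag{4}$$

A round has fewer than $2M$ probes, drawn independently of the data in step 2. The fate of a fixed $f$ depends on at most $5M$ estimates: $\hat D_f$, the $\hat D_u$ of the probes, and its own probe estimates. All are accurate except with probability $\delta/(4T_0)$.

When they are accurate for $f=\pi_*$, Lemma 3 and (4) show that $\pi_*$ is not rejected. If it is retired, then (2) and (4) show that the incumbent is $5\epsilon$-optimal. It remains to show that every policy is eventually removed.

**Lemma 4.** *In expectation, each round removes at least $1/16$ of the survivors.*

*Proof.* Suppose there are $n$ survivors. With probability at least $1/2$, at least $n/2$ of them satisfy $J(f)\le J(g)$. Condition on such a $g$.

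Among these policies, those with $D_f\le\epsilon$ are retired if $\hat D_f$ is accurate. Divide the others into the $L$ groups
$$S_\rho=\{f\text{ surviving}:J(f)\le J(g),\ \rho<D_f\le2\rho\},\qquad\rho=\epsilon,2\epsilon,\dots,2^{L-1}\epsilon .$$
Call $f\in S_\rho$ *exposed* if, for a random probe,
$$\mathbb E_{u,h}\big[m_h(u,f)^2\,\mathbf 1\{u\in S_\rho\}\big]\ge\lambda:=\frac{\rho^2}{4LdH^2}.$$

*Few policies are unexposed.* Let $S$ be the set of unexposed members of $S_\rho$. A matrix $X$ of rank at most $d$ satisfies $(\operatorname{tr}X)^2\le d\|X\|_F^2$. Apply this to the $S\times S$ submatrix of each $m_h$. With Lemma 3(2) and Cauchy–Schwarz over $h$,
$$\rho^2|S|^2\le\Big(\sum_h\sum_{f\in S}m_h(f,f)\Big)^2\le dH\sum_h\sum_{u,f\in S}m_h(u,f)^2\le dH\cdot|S|\,Hn\lambda .$$
So $|S|\le n/(4L)$. Summing over the groups, at least $n/4$ survivors are exposed or have $D_f\le\epsilon$.

*An exposed policy is likely to be rejected.* Fix an exposed $f\in S_\rho$, and let $s=\sigma(16\rho)$. For a random probe, put
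$$W=m_h(u,f)^2\,\mathbf 1\{u\in S_\rho\}/s^2 .$$
By Lemma 3(3), $0\le W\le1$. The choice of $M$ gives $M\,\mathbb EW\ge M\lambda/s^2\ge80$.

Suppose the estimates for $f$ are accurate. For $u\in S_\rho$, (4) gives $U_f+U_u\le16\rho$. At level $i$, both the threshold and the estimation error are then at most $2s/2^{i/2}$. So any level-$i$ probe with $W>16/2^i$ rejects $f$.

Considering the smallest $i$ with $W>16/2^i$, if there is one, shows that
$$W\le\frac{16}M+\sum_{i=0}^{\log_2M}\frac{32}{2^i}\,\mathbf 1\{W>16/2^i\}.$$
Taking expectations, the expected number of probes that meet the condition for their level is at least $(M\,\mathbb EW-16)/32\ge2$. The probes are independent, so there is at least one with probability $1-e^{-2}$ or more.

Each of the $n/4$ policies is therefore removed with probability at least $1-e^{-2}-\frac14\ge\frac12$. The expected number removed is at least $\frac12\cdot\frac n4\cdot\frac12$. $\blacksquare$

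After $T_0$ rounds, a survivor remains with probability at most $N(15/16)^{T_0}\le\delta/2$. Hence, with probability at least $1-3\delta/4$, some incumbent is $5\epsilon$-optimal.

### 5.4 Choosing Among the Incumbents

Estimating each incumbent's return separately would cost order $1/\epsilon^2$ episodes, so we compare them in pairs. Given $g$ and $g'$, run one of them chosen by a fair coin. Let $p$ and $p'$ be the products of their action probabilities along the episode. The statistic
$$X=\frac{2(pY_g-p'Y_{g'})}{p+p'}$$
has mean $J(g)-J(g')$.

If $p\ge p'$, then
$$|pY_g-p'Y_{g'}|=\big|(p-p')Y_g-\tau p'\log(p/p')\big|\le2B|p-p'|,$$
and the other case is symmetric. It follows that $\mathbb EX^2\le16B^2\,\mathrm{Hel}^2(P_g,P_{g'})$.

Let $\Delta$ be the larger of the two regrets. The triangle inequality through $P_{\pi_*}$, together with (2), gives $\mathbb EX^2\le64B^2\min\{1,\Delta/\tau\}$. If $\Delta\ge\epsilon$, this is at most $64B^2\Delta^2/(\epsilon\max\{\epsilon,\tau\})$.

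Run a knockout tournament with $j=\lceil\log_2T_0\rceil$ stages. Decide each match by the sign of an estimate of $\mathbb EX$, with batch size $j^2M$. All these estimates are accurate except with probability $\delta/4$.

When $\Delta\ge\epsilon$, an accurate estimate has error at most $\Delta/(2j)$. So the winner's regret is at most the larger of $\epsilon$ and $(1-\frac1{2j})^{-1}$ times the smaller regret. Since $(1-\frac1{2j})^j\ge\frac12$, the final winner is $10\epsilon$-optimal.

The total number of episodes is $O(T_0\ell M(\log M+j^2))$. This proves Theorem 2(a). $\blacksquare$

### 5.5 A Matching Lower Bound for $Q$-Learners

Let $m\ge4$ be the largest power of two below $d$. Let $n=\lfloor N/m\rfloor$, so that $n\ge N^{4/5}\ge K^4$. Set
$$\gamma=\max\{16\epsilon,\ 8\tau\log(dK)\}\le\tfrac14,\qquad p=16\epsilon/\gamma .$$

**The MDPs.** The reference policy is uniform. With probability $p$, an episode starts at the root of a binary tree with $m$ leaves. Otherwise it starts in an absorbing state. At each node of the tree, half of the actions lead to each child.

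On reaching a leaf, the agent sees a fresh context and takes one more action $a$. The context consists of $n$ independent uniform actions $x_c$ and $n$ independent fair signs $\eta_c$. Put $\xi_c(a)=\eta_c\mathbf 1\{a=x_c\}$.

The only reward is paid at this step. In MDP $(i,c)$ it is Bernoulli with mean $\frac12+\gamma\xi_c(a)$ at leaf $i$, and with mean $\frac12$ at the other leaves and in the absorbing state. Any remaining steps are spent in a single terminal state.

The learner is given the $mn$ optimal $Q$-functions. The rank is at most $m+1\le d$. Advantages telescope along the tree, so $|\sum_hA_f|\le4\gamma\le1$, and we can take $B=2$.

Going to leaf $i$ and taking the best action there has KL cost at most $\log(mK)$. So $J(\pi_*)\ge\frac12+p(\gamma/2-\tau\log(mK))$. A policy that reaches leaf $i$ from the root with probability at most $1/2$ has $J\le\frac12+p\gamma/4$. Its regret is at least $p\gamma/8=2\epsilon$. A successful learner must therefore identify the leaf.

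**Lemma 5.** *Let $t_0=\lfloor K\log n/(1000\gamma^2)\rfloor$. Consider any adaptive strategy making $t_0$ visits to one leaf. Let $\mathbb P_0$ be the law of its transcript when the rewards are fair. Let $\bar{\mathbb P}$ be the law when they have mean $\frac12+\gamma\xi_c(a)$, with $c$ drawn uniformly at the outset. If $N_0$ is large enough, then $\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le1/10$.*

*Proof.* All expectations are under $\mathbb P_0$. The likelihood ratio for $c$ is a martingale, multiplied at each visit by $1+2\gamma\xi_c(a)(2r-1)$. Stop it when it first exceeds $\Theta=n^{1/4}$, and let $\Lambda_c$ be its final value.

Before a given visit, let $w_c\in[0,\Theta]$ be its current value, or zero if it has stopped. The context is independent of $w$. We bound the term for the chosen action by a sum over all actions, which gives
$$\mathbb E\Big(\frac1n\sum_cw_c\,\xi_c(a)\Big)^2\le\frac{\Theta^2}n .$$
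The same argument for the centered variables $\xi_c(a)^2-1/K$, together with $\mathbb Ew_c\le1$, gives
$$\mathbb E\,\frac1n\sum_cw_c\,\xi_c(a)^2\le\frac1K+\frac\Theta{\sqrt n}\le\frac2K .$$

By the first bound, $\frac1n\sum_c\Lambda_c$ has mean one and variance at most $4\gamma^2t_0/\sqrt n$.

One reward contributes KL divergence at most $4\gamma^2\xi_c(a)^2$. By the chain rule and the second bound, $\frac1n\sum_c\mathbb E[\Lambda_c\log\Lambda_c]\le8\gamma^2t_0/K$. Since $x\log x\ge-1$,
$$\frac1n\sum_c\mathbb E\big[\Lambda_c\mathbf 1\{\Lambda_c>\Theta\}\big]\le\frac{8\gamma^2t_0/K+1}{\log\Theta}\le0.032+\frac4{\log n}.$$

Finally, $d\bar{\mathbb P}/d\mathbb P_0\ge\frac1n\sum_c\Lambda_c\mathbf 1\{\Lambda_c\le\Theta\}$. Therefore
$$\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})=\mathbb E\Big(1-\frac{d\bar{\mathbb P}}{d\mathbb P_0}\Big)_+\le\sqrt{\frac{\log n}{250\,n^{1/4}}}+0.032+\frac4{\log n},$$
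which is at most $1/10$ for large $n$. $\blacksquare$

Now take a learner that uses $T$ episodes. Let $F_i$ be the event that it visits leaf $i$ more than $t_0$ times, or outputs a policy that reaches leaf $i$ from the root with probability above $1/2$. Success in MDP $(i,c)$ implies $F_i$. When all rewards are fair,
$$\sum_i\mathbb P_0(F_i)\le1+\frac{pT}{t_0+1}.$$
The event $F_i$ is decided before any further visit to leaf $i$ beyond the first $t_0$, so Lemma 5 applies to it. Averaging over $i$ and $c$,
$$\frac23\le\frac1{10}+\frac1m+\frac{pT}{m(t_0+1)} .$$
Thus $T\ge0.3\,m(t_0+1)/p=\Omega(dK\log N/(\epsilon\gamma))$. This proves Theorem 2(b). $\blacksquare$

### 5.6 Bellman Rank

The algorithm also applies to the unregularized setting of Jiang et al. (2017). Rewards are nonnegative with sum at most one. The learner has $N$ functions $Q_f$ with values in $[0,1]$, one of which is optimal. Let $f$ also denote the greedy policy, and let $V_f=\max_aQ_f$.

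Define $m_h(u,f)$ as the mean of $r_h+V_f(s_{h+1})-V_f(s_h)$ when $u$ acts before step $h$ and $f$ acts at step $h$. The *Bellman rank* is the largest rank of these matrices.

**Corollary 6.** *If the Bellman rank is at most $d$, then $\tilde O(dKH^2\log(N/\delta)/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy with probability $1-\delta$. The factor $dK\log N/\epsilon^2$ is optimal in the range of Theorem 2(b).*

*Proof.* Run the algorithm with $B=1$, $\tau=0$, $\sigma^2\equiv4K$, and
$$Z_f=K\,\mathbf 1\{a_h=f(s_h)\}\big(r_h+V_f(s_{h+1})-V_f(s_h)\big),\qquad D_f=\big(\mathbb EV_f(s_1)-J(g)\big)_+ .$$
Batch size $\lceil16/\epsilon^2\rceil$ estimates $D_f$ to within $\epsilon/2$, which gives (4). Parts 1 and 3 of Lemma 3 are immediate. Part 2 holds by telescoping whenever $D_f>0$, which is the only case used. For the optimal function, $D_f$ is the regret of $g$.

Section 5.3 therefore applies unchanged. To choose among the incumbents, estimate each return to within $\epsilon$. The lower bound is Theorem 2(b) at $\tau=0$, whose problems have Bellman rank at most $d$. $\blacksquare$

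## 6 Related Work

O'Donoghue et al. (2017), Nachum et al. (2017) and Schulman et al. (2017) relate the updates and fixed points of the two families of methods. The following work is closest to our results and techniques.

- **Regression on whole trajectories.** The first loss in Section 4.1 is the path consistency loss of Nachum et al. (2017). The second is the paired regression of Gao et al. (2024). Jia, Rakhlin and Xie (2025) showed that state-action coverage controls such trajectory-level errors, and we do not regard Theorem 1(a) and (b) as new. Xie et al. (2024) explore with a policy class under deterministic transitions, using two responses per start state. Theorem 1(c) shows that, under state-action coverage, the second rollout can be indispensable.

- **Lower bounds for policy classes.** Sekhari et al. (2021), Krishnamurthy, Li and Sekhari (2025) and Li (2026) prove hardness for unregularized policy learning. There an optimal policy reveals only the best action, whereas a Boltzmann policy reveals the entire advantage function. Combination locks and randomly relabeled states are standard in this literature. Moving noise into the start state is due to Ng and Jordan (2000). The correction (3) lets us do so while preserving the optimal policy.

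- **Exploration under realizability.** The OLIVE algorithm of Jiang et al. (2017) uses $\tilde O(d^2KH^3\log(N/\delta)/\epsilon^2)$ episodes, and Corollary 6 saves a factor of $dH$. Mhammedi, Foster and Rakhlin (2024) handle more general dynamics using a class of $Q$-functions and resets.

- **Fast rates from regularization.** Zhao et al. (2025) obtain logarithmic regret with a Bellman-complete value class. Liu (2026) gives sharp rates for tabular problems with a generative model. Theorem 2 uses neither assumption.

- **Ingredients of Section 5.** The unregularized form of (1) underlies the estimation of treatment regimes by Murphy (2003) and Robins (2004). The trace inequality in Lemma 4 is used in the same way by Russo and Van Roy (2016). Dividing a budget among scales is Levin's investment strategy, as described by Goldreich (2014).

## 7 Conclusion

Whether the state values in a soft $Q$-function matter depends on the dynamics. In low-rank MDPs they do not improve the minimax rate, apart from possible factors of $H$, $B$ and logarithms, which our bounds leave open. With deterministic transitions and a random start state they can save exponentially many episodes, and a second rollout from the same start state achieves the same guarantee.
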